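# Column Subset Selection with Data Missing at Random: Efficient Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study column subset selection when each entry of an $n_1\times n_2$ matrix is observed independently with probability $p$ and no further entry can be requested. The rank-$k$ signal has a $\mu$-incoherent column space. Its row space and the noise are arbitrary, so the matrix cannot be completed. Earlier relative-error algorithms for this class read entire rows or columns. We show that, once each column has $\mu\cdot\mathrm{poly}(k,\log n)$ observed entries, the number of columns that must be selected is

$$k+\frac kp\Big(\frac{\mu k}{pn_1}\Big)^{1/(k-1)}$$

up to logarithmic factors. A polynomial-time algorithm attains this size, times $\epsilon^{-2}$, with relative error $1+\epsilon$ plus an additive term whose size affects the cost only polylogarithmically. The lower bound holds even without noise. We also find, up to an absolute constant, the number of entries needed to select exactly $k$ columns of a rank-$k$ matrix. For $n\times n$ inputs it is $\mu^{1/k}n^{2-1/k}$.

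## 1 Introduction

Given $M\in\mathbb R^{n_1\times n_2}$, column subset selection asks for a few columns, forming a matrix $C$, with small *selection error* $\|M-CC^\dagger M\|_F$. The benchmark is the error of the best rank-$k$ approximation $M_k$. One wants a *relative* bound, by a multiple of this benchmark, because a bound with an additive term $\epsilon\|M\|_F$ ignores all weak directions of $M$.

Balzano, Nowak and Bajwa (2010) posed the problem for matrices with missing entries and proposed a heuristic. Wang and Singh (2018) gave the first guarantees. They identified the natural assumption: the column space is incoherent and the row space is unrestricted, so that a single column may be indispensable. Their algorithms, however, decide what to observe, and each reads complete rows or complete columns. Their lower bound for passive sampling concerns a larger class of matrices, whose column space may be coherent. This leaves open the original question, in which the entries are simply missing.

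There are three obstacles.

- **The matrix cannot be completed.** With a coherent row space, passive completion takes $\Omega(n_1n_2)$ entries (Krishnamurthy and Singh, 2014). A group of far fewer than $1/p$ columns is entirely unseen in most rows, yet we may have to choose among them.
- **Covariance estimates are too coarse.** Their errors scale with the largest singular value, while a relative bound needs the $k$-th direction however weak it is.
- **Noise can be invisible.** Its energy may lie in a few unobserved entries, so even residual column norms cannot be estimated.

We overcome these obstacles and determine the tradeoff between the observation rate and the number of selected columns.

### 1.1 Assumptions

Let $k\ge2$ and $\mu\ge1$. A subspace $\mathcal U\subseteq\mathbb R^{n_1}$ is *$(k,\mu)$-incoherent* if $\dim\mathcal U\le k$ and

$$\max_i\|P_{\mathcal U}e_i\|^2\le\nu:=\mu k/n_1 .$$

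Fix any matrix $M$ and any such subspace, unknown to the algorithm, and put

$$A=P_{\mathcal U}M,\qquad R=M-A .$$

Our bounds are in terms of $\|R\|_F$. When the top-$k$ column space of $M$ is incoherent, as Wang and Singh assume for general inputs, we may take $R=M-M_k$. Each entry is observed independently with probability $p$. The algorithm knows $p,k,\mu$ and outputs column indices.

### 1.2 Our contributions

Define

$$s_*=\frac kp\Big(\frac{\mu k}{pn_1}\Big)^{1/(k-1)}.$$

1. **An efficient algorithm.** It achieves error factor $1+\epsilon$ under arbitrary noise with $\widetilde O((k+s_*)/\epsilon^2)$ columns (Theorem 1).
2. **Exactly $k$ columns.** Volume sampling on the fully observed minors succeeds when $p\gtrsim(\mu/n_1)^{1/k}$ (Theorem 2).
3. **A matching lower bound.** Every algorithm needs $\Omega(\min\{s_*,n_2\})$ columns, even if the observation probabilities may differ between entries (Theorem 3).

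For $k=2$ we have $s_*\asymp\mu/(p^2n_1)$, and for $k\ge\log n_1$ we have $s_*\asymp k/p$. In particular, when a constant fraction of the entries is observed, missing data costs only logarithmic factors in the subset size.

### 1.3 Notations

Let $n=\max(n_1,n_2)$. We write $X^{(j)}$ and $X_{(i)}$ for a column and a row of $X$, both as column vectors. $X_J$ is a column submatrix, and $X_{I,J}$ is its restriction to the rows $I$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_*$ is the nuclear norm. If $W$ has orthonormal columns, $\Pi_W=\mathrm{Id}-WW^\top$. Running times assume exact arithmetic and spectral decompositions.

### 1.4 Outline of the paper

Section 2 gives background. Section 3 states the algorithms and theorems, and Section 4 proves Theorem 1 from five lemmas. Sections 5 and 6 discuss related work and consequences. The appendices contain the remaining proofs and the concentration inequalities we use (Facts 1–3).

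## 2 Preliminaries

### 2.1 Incoherence and leverage scores

Every $x\in\mathcal U$ satisfies

$$\|x\|_\infty^2\le\nu\|x\|^2. \tag{1}$$

If $W$ has $d$ orthonormal columns and rows $w_j$, its *leverage scores* are $\ell_j=\|w_j\|^2$. They sum to $d$. The score $\ell_j$ is also the maximum of $v_j^2/\|v\|^2$ over the range of $W$.

### 2.2 Volume sampling

Volume sampling picks a $k$-set $S$ of columns of a matrix $N$ with probability proportional to $\det(N_S^\top N_S)$. Deshpande, Rademacher, Vempala and Wang (2006) proved that, if $\operatorname{rank}N\ge k$,

$$\mathbb E\|N-N_SN_S^\dagger N\|_F^2\le(k+1)\|N-N_k\|_F^2. \tag{2}$$

## 3 Column subset selection from random entries

| Method | Observations | Columns | Error |
|---|---|---|---|
| Wang and Singh | $O(\mu k^2/\epsilon^2)$ full rows | $O(k^2/\epsilon^2)$ | factor $3(1+\epsilon)$ |
| Theorem 1 | random entries | $\widetilde O((k+s_*)/\epsilon^2)$ | factor $1+\epsilon$, see (3) |
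| Theorem 2 | random, $p\gtrsim(\mu/n_1)^{1/k}$ | $k$ | $O(k)$ times a known noise bound |
| Theorem 3 | independent entries | $\Omega(\min\{s_*,n_2\})$ needed | any finite factor |

*Table 1: Summary of guarantees.*

### 3.1 Iterative interpolation sampling

Fix $\epsilon,\eta\in(0,1)$. Let $L=\lceil C_0\log(2n/\eta)\rceil$, where $C_0$ is a large absolute constant, and set

$$q=\frac p{10L},\qquad \omega=\frac{k^6L^{40}\nu}{\epsilon q}.$$

We will assume $\omega\le1$. There are two parameter regimes:

- *Sparse*, if $\omega\le4^{-(k-1)}$. Set $r=k-1$ and $\rho=2\omega^{1/r}\le\frac12$. Here $4^{k-1}\le1/\omega\le n_1$, so $k\le L$.
- *Dense*, otherwise. Set $r=k$ and $\rho=L^{11}/\epsilon$.

Put $\beta=q/\rho$. A *frame* $(J,W)$ is a set $J\subseteq[n_2]$ together with a matrix $W\in\mathbb R^{J\times d}$ having $0\le d\le r$ orthonormal columns. It is *flat* if all its leverage scores satisfy $\ell_j\le\beta$.

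The algorithm maintains a flat frame that approximates the row space on $J$. Columns that obstruct flatness are removed from $J$ and selected outright.

We split the observations into $10L$ independent *masks*, each containing every entry independently with probability $q$. To do so, keep each observed entry with probability $(1-(1-q)^{10L})/p\le1$. Assign to it $10L$ Bernoulli$(q)$ bits, conditioned on not all being zero. Each mask is used once.

Most rows may have too few observations to be useful. The following lemma extracts a random sample of rows whose coordinates in the frame can be estimated stably.

**Lemma 1.** *Let $(J,W)$ be flat and $c\in\mathbb R_{\ge0}^J$. There is a polynomial-time rule that, given a Bernoulli$(q)$ subset of $J$, either rejects or returns a matrix $Z\in\mathbb R^{d\times J}$. The nonzero columns of $Z$ lie in the subset, and $ZW=\mathrm{Id}$. For a number $\theta\le1$ computable from $W$:*

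*(a) The acceptance probability lies in $[\theta/4,\theta]$. Also $\theta\ge\omega$, and if $d<r$ then $2\theta\ge\omega(1+1/\rho)$.*

*(b) $\mathbb E[1_{\rm accept}\|Zy\|^2]\le\theta L\|y\|^2$ for every $y$. If $W^\top y=0$, the factor $L$ may be replaced by $\kappa$, where $\kappa=L$ in the sparse regime and $\kappa=4/\rho$ in the dense regime.*

*(c) On acceptance, $\sum_j\|Ze_j\|\sqrt{c_j}\le4L\sqrt{k\|c\|_1}$.*

We use four subroutines.

> **Interpolate$(J,W,c)$.** Apply Lemma 1 to each row of a fresh mask. Let $I$ be the set of accepted rows. Let $F$ have rows $Z_i(M_J)_{(i)}$ for $i\in I$, and define $E=M_{I,J}-FW^\top$. An entry of $E$ is known whenever that entry of $M$ is observed.

> **Profile$(J,W)$.** Run Interpolate$(J,W,0)$. With a fresh mask $\Omega$, return
> $$\hat c_j=(q\theta)^{-1}\textstyle\sum_{i\in I:\,(i,j)\in\Omega}E_{ij}^2\qquad(j\in J).$$

> **Refine$(J,W,\delta)$.**
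> 1. Run Interpolate$(J,W,0)$. If $d=r$ and $\sigma_r(F)\le L^3\sqrt\theta\,\delta$, multiply $W$ by the matrix of the top $r-1$ right singular vectors of $F$, and update $d,\ell,\theta$.
> 2. Let $\hat c=$ Profile$(J,W)$. Put $c_j=L\hat c_j+L^{12}\delta^2\ell_j$ and $b_j=2c_j+32kL^2\|c\|_1\ell_j$.
> 3. Run Interpolate$(J,W,c)$. Let $Q$ be an orthonormal basis of the range of $F$. Let $\bar E$ be $E$ with column $j$ clipped to $[-\sqrt{\nu b_j},\sqrt{\nu b_j}]$. For $l=0,1,2$, let $\tilde E_l$ equal $\bar E/q$ on a fresh mask and zero elsewhere. Put $H_l=FW^\top+\tilde E_l$.
> 4. If $d=r$, return $J$ and an orthonormal basis of the row space of $Q^\top H_1$.
> 5. Otherwise put $a_j=q\|\tilde E_0^{(j)}\|^2$ and $J'=\{j:a_j\le\beta\|a\|_1,\ b_j\le\beta\|b\|_1\}$. Return $J'$ and the top $\min(r,|J'|)$ eigenvectors of $\hat\Sigma=\frac12(H_1^\top H_2+H_2^\top H_1)_{J',J'}$.

> **Trim$(J,W)$.** While some remaining row has $w_j^\top(W^\top W+4^{-L}\mathrm{Id})^{-1}w_j>\beta/2$, delete that row from $W$ and its index from $J$. Return $J$ and the left singular vectors of the remaining matrix with singular value at least $2^{-L}$.

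> **Algorithm 1.**
> 1. Start with $J=[n_2]$ and $d=0$. Let $\hat c=$ Profile$(J,W)$ and $\delta_0=\sqrt{2L\|\hat c\|_1}$.
> 2. For $t=0,\dots,L$:
>    - (a) Let $\hat c=$ Profile$(J,W)$ and $u_j=\ell_j/k+\hat c_j/\|\hat c\|_1$, with $0/0=0$. Select every $j\notin J$. Select each $j\in J$ independently with probability $\pi_j=\min\{1,kL^{16}u_j/\epsilon^2\}$.
>    - (b) Set $(J,W)\leftarrow$ Trim(Refine$(J,W,2^{-t}\delta_0)$).
> 3. Output all selected columns.

**Theorem 1.** *Suppose $pn_1\ge10\mu k^7L^{41}/\epsilon$, that is, $\omega\le1$. Algorithm 1 runs in time polynomial in $n$ and $L$. With probability at least $0.9$ it outputs at most $L^{O(1)}(k+s_*)/\epsilon^2$ columns, and*

$$\|M-CC^\dagger M\|_F^2\le(1+\epsilon)\|R\|_F^2+\eta^2\|M\|_F^2. \tag{3}$$

The algorithm needs no knowledge of the noise level or the singular values. Section 6.2 removes the last term of (3) for inputs of bounded precision.

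### 3.2 Volume sampling on observed minors

> **Algorithm 2.** Given $\Lambda>0$, put $\lambda=400k\Lambda^2/n_2$. For a $k$-set $S$ of columns, let $I(S)$ be the set of rows in which all of $S$ is observed. Output $S$ with probability proportional to
> $$w(S)=\det\big(p^{-k}M_{I(S),S}^\top M_{I(S),S}+\lambda\,\mathrm{Id}\big).$$

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. If $n_2\ge2k$, $p\ge C_1(\mu/n_1)^{1/k}$ and $\|R\|_F\le\Lambda$, then Algorithm 2 runs in time $n^{O(k)}$ and has selection error at most $C_1k\Lambda$ with probability at least $0.9$. If $R=0$ and $\operatorname{rank}M=k$, one may take $\Lambda=0$.*

### 3.3 Limitation of independent sampling

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $3\le\mu\le n_1/k$ and $k\le s\le c_0\min\{s_*,n_2\}$. Suppose entries are observed independently, with any fixed probabilities $p_{ij}$ whose average is $p$. For every algorithm that selects at most $s$ columns, there is a rank-$k$ matrix $M$ with $(k,\mu)$-incoherent column space such that, with probability at least $1/2$,*

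$$\|M-CC^\dagger M\|_F\ge c_0n^{-3}\|M\|_F .$$

At least $k$ columns are trivially necessary. Taking $\eta=c_0n^{-3}/2$, the subset size in Theorem 1 is therefore optimal up to $\mathrm{polylog}(n)$ for each fixed $\epsilon$, simultaneously in $k$, $\mu$, $p$ and $n_1$.

## 4 Proofs

Theorems 2 and 3 are proved in Appendices B and C. Here we prove Theorem 1, leaving Lemmas 1–5 to Appendix A.

We may assume $M\ne0$. *With good probability* means with probability $1-O(L^{-2})$, conditionally on all earlier steps. Since $C_0$ is large, a factor $L$ absorbs any absolute constant.

**Step 1: residual norms.** The profile can miss the residual signal in a column, but only in two controlled ways.

**Lemma 2.** *Let $(J,W)$ be flat and let $\mathcal U'\subseteq\mathcal U$ be a subspace. Put $Y=M_J\Pi_W$ and $G=P_{\mathcal U'}Y$. With good probability, Profile returns $\hat c$ with $\|\hat c\|_1\le L^4\|Y\|_F^2$, and there is a partition $J=J_1\cup J_2\cup J_3$ such that:*

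- *$\|G^{(j)}\|^2\le L\hat c_j$ for $j\in J_1$;*
- *$\|G^{(j)}\|^2\le L^4\ell_j\|Y\|_F^2$ for $j\in J_2$, and $\|G_{J_2}\|_F^2\le\kappa L^3\|Y\|_F^2$;*
- *$\|G_{J_3}\|_F^2\le(\epsilon/L)\|M-P_{\mathcal U'}M\|_F^2$.*

**Step 2: improving the frame.** Let $B$ be a best rank-$r$ approximation of $A$. It equals $P_{\mathcal U'}M$, where $\mathcal U'\subseteq\mathcal U$ is its column space. Define

$$\Delta=\|M-B\|_F,\qquad \operatorname{err}(J,W)=\|B_J\Pi_W\|_F .$$

**Lemma 3.** *Refine removes at most $2/\beta$ indices. If $(J,W)$ is flat, $\delta>0$ and $\max\{\operatorname{err}(J,W),L^3\Delta\}\le\delta$, then with good probability its output has $\operatorname{err}\le\delta/4$.*

**Lemma 4.** *Trim returns a flat frame, removes at most $4kL/\beta$ indices, and increases $\operatorname{err}$ by at most $2^{-L}\|M\|_F$.*

**Step 3: selecting columns.** In the sparse regime the frame has at most $k-1$ dimensions. The last direction is never learned, because residual norms suffice to find the columns that carry it. This is what yields the exponent $1/(k-1)$. Put

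$$\Delta_0=\|R\|_F+2^{-L}\|M\|_F,\qquad D=\Delta_0+\sigma_{r+1}(A).$$

Since $A-B$ has rank at most one, $\Delta+2^{-L}\|M\|_F\le D$.

**Lemma 5.** *If $(J,W)$ is flat and $\operatorname{err}(J,W)\le L^3D$, then with good probability the columns selected in step 2(a) satisfy (3).*

**Proof of Theorem 1.** Let $\operatorname{err}_t$ be the error at the start of round $t$, and let $\delta_t=2^{-t}\delta_0$. Lemma 2 for the initial frame gives, with good probability,

$$\delta_0\le L^3\|M\|_F,\qquad \operatorname{err}_0^2=\|B\|_F^2\le\delta_0^2/2+\Delta^2 .$$

Hence either $\operatorname{err}_0\le L^3D$ or $\operatorname{err}_0\le\delta_0$.

If $L^3D<\operatorname{err}_t\le\delta_t$, then Lemmas 3 and 4 give, with good probability,

$$\operatorname{err}_{t+1}\le\delta_t/4+2^{-L}\|M\|_F\le\delta_{t+1}.$$

Since $\delta_L\le L^3D$, some round $t\le L$ starts with $\operatorname{err}_t\le L^3D$. Apply Lemma 5 in the first such round, whose masks are fresh. The columns selected in other rounds can only lower the error. Thus (3) holds with probability $1-O(1/L)$.

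Because $\sum_ju_j\le2$, the expected number of randomly selected columns is $O(kL^{17}/\epsilon^2)$. By Markov's inequality the same bound holds with probability $0.99$.

The number of indices removed from $J$ is $O(kL^2/\beta)=O(kL^3\rho/p)$. In both regimes $\rho\le4L^{11}\omega^{1/(k-1)}/\epsilon$. As $k^{1/(k-1)}\le2$,

$$\omega^{1/(k-1)}=O\Big(\frac{L^{41}}\epsilon\Big(\frac{\mu k}{pn_1}\Big)^{1/(k-1)}\Big).$$

So at most $L^{O(1)}s_*/\epsilon^2$ indices are removed. ∎

## 5 Related work on column subset selection with missing data

**Selection.** The closest work is that of Wang and Singh (2018), from which we take the one-sided model and the distinction between selection and reconstruction. Sood and Hastie (2023) handle missing data through covariance estimates in a statistical model.

**Estimating leverage scores.** Chen, Bhojanapalli, Sanghavi and Ward (2015) obtain the scores from complete rows. From uniform entries, S. Wang, Zhang and Zhang (2014) obtain additive estimates. Eftekhari, Wakin and Ward (2016) obtain estimates whose cost grows polynomially with the condition number. The matrices in Theorem 3 are ill conditioned, so there is no conflict with these results.

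**Partial and one-sided completion.** Kelner, Li, Liu, Sidford and Tian (2023) complete most rows and columns of any low-rank matrix, and complete the rest under assumptions on both singular spaces. Our outer loop follows their pattern of splitting samples, reducing the error geometrically and dropping heavy columns. We must also work with groups of fewer than $1/p$ columns, where most rows cannot be completed. Montanari and Sun (2018) and Cao, Liang and Valiant (2023) estimate one singular space from pairs of observed entries, with additive error. Step 5 of Refine applies such a pair estimator to an interpolation residual.

**Other borrowed ideas.** The sparse rule in Lemma 1 adapts determinantal rejection sampling (Dereziński, Warmuth and Hsu, 2018) to a given mask. Capping leverage scores by altering few rows goes back to Cohen et al. (2015). The last step of Lemma 5 is the argument of Drineas, Mahoney and Muthukrishnan (2008). The lower bound builds on the fact that $r$ coordinates of a vector do not constrain a generic $r$-dimensional subspace (Pimentel-Alarcón, Boston and Nowak, 2016).

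## 6 Discussion

### 6.1 Three sample complexities

The condition $k\le c_0s_*$ holds whenever $p\le c_0(\mu/n_1)^{1/k}$. So, for $n_2\ge k/c_0$ and $3\le\mu\le n_1/k$, Theorems 2 and 3 determine the rate needed to find a column basis up to an absolute constant. For $n\times n$ matrices with fixed $k$ and $\mu$, the numbers of entries needed are:

- $\Theta(n)$ for selection, if random full rows may be read;
- $\Theta(n^{2-1/k})$ for selection from independently observed entries;
- $\Theta(n^2)$ for passive completion.

The first scheme is also passive. The polynomial gap between the first two is thus due to correlation among the observed positions, and requires no feedback.

### 6.2 Removing the additive term

Let $M\neq0$ have integer entries of size $n^{O(1)}$, and put $x=\|M\|_F^{-k}$. Nonzero minors have absolute value at least $1$. Hence, if $\operatorname{rank}M>k$, then $\|R\|_F\ge\sigma_{k+1}(M)\ge x$. If $\operatorname{rank}M\le k$, every nonzero selection error is at least $x$, because the squared distance from a column to a span of columns is a ratio of Gram determinants.

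Choose $\eta=n^{-O(k)}$ with $\eta\|M\|_F\le\sqrt\epsilon\,x/4$. If $\|R\|_F\ge x/4$, the last term of (3) is at most $\epsilon\|R\|_F^2$. Otherwise $\operatorname{rank}M\le k$, and (3) forces zero error. In both cases the squared error is at most $(1+2\epsilon)\|R\|_F^2$, with $L=O(k\log n)$.

### 6.3 What is not optimized

The logarithmic powers in Theorem 1 are large, and we make no claim about practical performance. We have not optimized the dependence on $\epsilon$, or the factor $k^7$ in the required number of entries per column.

## Appendix A. Analysis of iterative interpolation sampling

### Proof of Lemma 1

For $d=0$, always accept and put $\theta=1$. Otherwise keep each observed index $j$ with probability $\ell_j/\beta$. The resulting set $T$ contains each $j$ independently with probability $\rho\ell_j$. We first define a provisional rule.

*Sparse regime.* Let $W_T$ denote the rows of $W$ indexed by $T$. If $|T|=d$, accept with probability

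$$\det(W_T)^2\prod_{j\in T}\frac{1-\rho\ell_j}{\ell_j},$$

which is at most $1$ by Hadamard's inequality. Put $Zy=W_T^{-1}y_T$.

A given $d$-set $T$ is drawn and accepted with probability $\theta\det(W_T)^2$, where

$$\theta=\rho^d\prod_{j\in J}(1-\rho\ell_j)\ge(\rho(1-\rho))^d\ge(\rho/2)^d .$$

By Cauchy–Binet, the acceptance probability is $\theta$. Since $\omega=(\rho/2)^r$, the inequalities for $\theta$ in (a) hold, including for $d=0$.

Let $W[a,y]$ be $W$ with column $a$ replaced by $y$. Cramer's rule, Cauchy–Binet and Hadamard's inequality give

$$\mathbb E[1_{\rm accept}\|Zy\|^2]\le\theta\sum_{a=1}^d\det\big(W[a,y]^\top W[a,y]\big)\le\theta d\|y\|^2 .$$

This is (b), since $d\le L$. As $|T|=d$, Cauchy–Schwarz then gives $\mathbb E[1_{\rm accept}\sum_j\|Ze_j\|\sqrt{c_j}]\le\theta d\sqrt{\|c\|_1}$.

*Dense regime.* Put $\theta=1$, so the inequalities for $\theta$ are immediate. Let $\Xi$ be diagonal, with entry $1/(\rho\ell_j)$ for $j\in T$ and zero elsewhere. Accept if $W^\top\Xi W\succeq\frac12\mathrm{Id}$. By Fact 1 this has probability at least $1/2$.

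Put $Z=(W^\top\Xi W)^{-1}W^\top\Xi$. On acceptance $\|Zy\|\le2\|W^\top\Xi y\|$. Moreover

$$\mathbb E\|W^\top\Xi y\|^2\le\|W^\top y\|^2+\|y\|^2/\rho,$$

which gives (b). Finally $\mathbb E\|W^\top\Xi e_j\|=\sqrt{\ell_j}$, so $\mathbb E[1_{\rm accept}\sum_j\|Ze_j\|\sqrt{c_j}]\le2\sqrt{k\|c\|_1}$.

In both regimes the final rule also rejects when (c) fails. By Markov's inequality this removes probability at most $\theta/4$, and it preserves (b). ∎

We record three properties of Interpolate. Since $Z_iW=\mathrm{Id}$,

$$E_{(i)}=(\mathrm{Id}-WZ_i)Y_{(i)},\qquad Y=M_J\Pi_W. \tag{4}$$

By (b), every matrix $X\in\mathbb R^{n_1\times J}$ fixed before the call satisfies

$$\mathbb E\sum_{i\in I}\|(\mathrm{Id}-WZ_i)X_{(i)}\|^2\le3\theta L\|X\|_F^2. \tag{5}$$

Rows enter $I$ independently with a common probability in $[\theta/4,\theta]$, and $\theta/\nu\ge L^{40}$. Fact 1, applied to the rows of an orthonormal basis of $\mathcal U$, shows that with good probability

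$$\tfrac13\sqrt\theta\,\|x\|\le\|x_I\|\le2\sqrt\theta\,\|x\|\qquad\text{for all }x\in\mathcal U. \tag{6}$$

### Proof of Lemma 2

The bound on $\|\hat c\|_1$ follows from (4), (5) and Markov's inequality.

Put $z_i=Z_iY_{(i)}$ and $f_j=\theta^{-1}\sum_{i\in I}\langle w_j,z_i\rangle^2$. The rows of $Y$ are orthogonal to $W$. So, with good probability,

$$\|f\|_1=\theta^{-1}\sum_{i\in I}\|z_i\|^2\le\kappa L^2\|Y\|_F^2,\qquad f_j\le\ell_j\|f\|_1. \tag{7}$$

Let $h=L^2/(q\omega)$. For a column $j$ write $g=G^{(j)}$, $y=Y^{(j)}$ and $\tau=\|g\|^2/h$. Put $j$ in $J_3$ if

$$\sum_i\min(y_i^2,\tau)\le\|g\|^2/4 .$$

For such a column with $g\ne0$, at most $h/4$ coordinates have $y_i^2>\tau$. The remaining coordinates of $y$ have norm at most $\|g\|/2$. By (1),

$$\|g\|^2=\langle g,y\rangle\le\tfrac12\|g\|^2+\tfrac12\sqrt{h\nu}\,\|g\|\|y\| .$$

Thus $\|g\|^2\le h\nu(\|g\|^2+\|y-g\|^2)$. Since $h\nu\le\epsilon L^{-38}$, we get $\|g\|^2\le(\epsilon/L)\|y-g\|^2$. Summing over $J_3$ and using $Y-G=(M-P_{\mathcal U'}M)_J\Pi_W$ proves the third claim.

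Put $j\notin J_3$ in $J_2$ if $\|g\|^2\le128f_j$. The second claim follows from (7).

Let $J_1$ contain the remaining indices. By Fact 1 and $\theta h\ge L^2$, with good probability every $j\notin J_3$ satisfies

$$\sum_{i\in I}\min(y_i^2,\tau)\ge\theta\|g\|^2/32 .$$

By (4), $y_i=E_{ij}+\langle w_j,z_i\rangle$. Hence $\min(y_i^2,\tau)\le2\min(E_{ij}^2,\tau)+2\langle w_j,z_i\rangle^2$, and every $j\in J_1$ has

$$\sum_{i\in I}\min(E_{ij}^2,\tau)\ge\theta\|g\|^2/128 .$$

Now apply Fact 1 to the fresh mask, using $q\theta h\ge L^2$. With good probability, $\hat c_j\ge\|g\|^2/256$ for all $j\in J_1$. ∎

### Proof of Lemma 3

Each condition defining $J'$ excludes at most $1/\beta$ indices. For the error bound, rescale so that $\delta=1$. Then $\Delta\le L^{-3}$. We intersect a constant number of events of good probability, including (6) for the interpolations in steps 1 and 3.

*The test in step 1.* For the input frame, $\|M_J-B_JWW^\top\|_F\le2$. Applying $Z_i$ to the rows of this matrix gives the rows of $F-B_{I,J}W$. By Lemma 1(b), each interpolation with the input frame satisfies, with good probability,

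$$\|F-B_{I,J}W\|_F\le L^2\sqrt\theta. \tag{8}$$

If step 1 discards a unit direction $Wv$, then (6) and (8) give $\|B_JWv\|\le6L^3$. So in every case, after step 1 the frame is flat and

$$\|Y\|_F\le2+6L^3\le L^4 .$$

If $d=r$ after step 1, the frame is unchanged, and (6) and (8) give

$$\sigma_r(B_JW)\ge L^3/3. \tag{9}$$

*Clipping.* Apply Lemma 2 in step 2, with $G=B_J\Pi_W$. Let $G^0$ be $G$ with its $J_3$ columns set to zero. Then

$$\|(G^0)^{(j)}\|^2\le c_j,\quad \|Y-G^0\|_F\le2\Delta,\quad \|c\|_1\le kL^{13},\quad \|b\|_1\le k^3L^{16}.$$

From now on $I,F,E$ refer to step 3. Let $E^0$ have rows $(\mathrm{Id}-WZ_i)G^0_{(i)}$. By (1) and Lemma 1(c),

$$|E^0_{ij}|\le\sqrt{\nu c_j}+4L\sqrt{\nu\ell_jk\|c\|_1}\le\sqrt{\nu b_j}.$$

Clipping is projection onto a box that contains $E^0$. Therefore $\|\bar E-E\|_F\le\|E^0-E\|_F$.

Put $\bar M=FW^\top+\bar E=M_{I,J}+\bar E-E$. We have $\mathbb E\|(M-B)_{I,J}\|_F^2\le\theta\Delta^2$. Apply (5) to $Y-G^0$ and to $Y$, and use Markov's inequality. With good probability,

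$$\|\bar M-B_{I,J}\|_F\le\sqrt\theta/L,\qquad\|\bar E\|_F^2\le\theta L^{12}. \tag{10}$$

Let $\psi=k^{-3}L^{-24}$. The definition of $\omega$ gives

$$\|\bar E_{(i)}\|^2/q\le\nu\|b\|_1/q\le\psi\omega\le\psi\theta. \tag{11}$$

Hence $\mathbb E\|Q^\top(\tilde E_l-\bar E)\|_F^2\le q^{-1}\sum_i\|Q_{(i)}\|^2\|\bar E_{(i)}\|^2\le k\psi\theta$. With good probability,

$$\|Q^\top(\tilde E_l-\bar E)\|_F\le\sqrt\theta/(kL^{11}),\qquad l=1,2. \tag{12}$$

*The case $d=r$.* By (6) and (9), $\sigma_r(B_{I,J}W)\ge L^3\sqrt\theta/9$. Since $\operatorname{rank}B\le r$, every $x$ in the range of $B_{I,J}$ can be written as $B_{I,J}Wv$. By (8), $\|x-Fv\|\le9\|x\|/L$, and so $\|Q^\top x\|\ge\|x\|/2$.

The output $W'$ satisfies $Q^\top H_1\Pi_{W'}=0$. Using (6), (10) and (12),

$$\|B_J\Pi_{W'}\|_F\le\frac6{\sqrt\theta}\|Q^\top B_{I,J}\Pi_{W'}\|_F\le\frac6{\sqrt\theta}\|Q^\top(B_{I,J}-H_1)\|_F\le\frac{12}L .$$

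*The case $d<r$.* With good probability $\|a\|_1\le\theta L^{14}$. If $b_j\le\beta\|b\|_1$, then $a_j$ has mean $\|\bar E^{(j)}\|^2$ and is a sum of independent terms bounded by $\beta\psi\theta$. By Fact 1, with good probability every such column with mean above $2\beta\theta L^{14}$ is removed. Thus

$$\|\bar E^{(j)}\|^2\le2\beta\theta L^{14}\qquad(j\in J').$$

Condition on $J'$, and restrict all matrices to these columns. Write $\tilde E_1^\top\tilde E_2=\sum_iX_i$, where $X_i=(\tilde E_1)_{(i)}(\tilde E_2)_{(i)}^\top$. The $X_i$ are independent, and their sum has mean $\bar E^\top\bar E$. By (11) and Lemma 1(a),

$$\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|\le\psi\omega\Big(\|\bar E\|^2+\frac1q\max_j\|\bar E^{(j)}\|^2\Big)\le2\psi\omega\theta L^{14}\Big(1+\frac1\rho\Big)\le4\psi\theta^2L^{14}.$$

The same bound holds for $X_i^\top X_i$, and centering only decreases these quantities.

Each $\|(\tilde E_l)_{(i)}\|^2$ has mean at most $\psi\omega$ and is a sum of independent terms bounded by $\psi\omega/\rho$. By Fact 2 and Lemma 1(a), its maximum over $i$ has mean at most $2L\psi\theta$. The two masks are independent and $\|\mathbb EX_i\|\le\psi\theta$, so

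$$\big(\mathbb E\max_i\|X_i-\mathbb EX_i\|^2\big)^{1/2}\le3L\psi\theta .$$

Fact 3 now bounds the root mean square of $\|\tilde E_1^\top\tilde E_2-\bar E^\top\bar E\|$ by $L^8\sqrt\psi\,\theta$. With good probability this norm is at most $\theta/(kL^3)$.

For a unit vector $x$, the vector $z=\bar Mx-\bar Ex$ lies in the range of $Q$, and

$$x^\top\hat\Sigma x-\|\bar Mx\|^2=\langle z,(\tilde E_1+\tilde E_2-2\bar E)x\rangle+x^\top(\tilde E_1^\top\tilde E_2-\bar E^\top\bar E)x .$$

By (10) and (12), the first term is at most $2(\|\bar Mx\|+L^6\sqrt\theta)\sqrt\theta/(kL^{11})$ in absolute value. With $\xi=\theta/(kL^2)$, the arithmetic–geometric mean inequality gives

$$\tfrac12\bar M^\top\bar M-\xi\,\mathrm{Id}\preceq\hat\Sigma\preceq\tfrac32\bar M^\top\bar M+\xi\,\mathrm{Id}. \tag{13}$$

Let $P$ project onto the row space of $B_{J'}\Pi_{W'}$. It has rank $m\le r$, its range is orthogonal to $W'$, and $B_{J'}P=B_{J'}\Pi_{W'}$. Since $W'$ contains the top eigenvectors, $\operatorname{tr}(P\hat\Sigma)\le\sum_{a=r+1}^{r+m}\lambda_a(\hat\Sigma)$. By (13), (10) and $\operatorname{rank}B\le r$,

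$$\|\bar MP\|_F^2\le2\operatorname{tr}(P\hat\Sigma)+2r\xi\le3\sum_{a>r}\sigma_a(\bar M)^2+4r\xi\le7\theta/L^2 .$$

Finally, (6) and (10) give $\|B_{J'}P\|_F\le3(\sqrt7+1)/L\le1/4$. ∎

### Proof of Lemma 4

By the matrix determinant lemma, each deletion multiplies $\det(W^\top W+4^{-L}\mathrm{Id})$ by at most $e^{-\beta/2}$. This determinant starts at $(1+4^{-L})^d$ and never falls below $4^{-Ld}$. So there are at most $(2d/\beta)\log(1+4^L)\le4kL/\beta$ deletions.

Let $\tilde W$ be the remaining matrix and $(J',W')$ the output. Every retained singular value has $\sigma^2/(\sigma^2+4^{-L})\ge\frac12$. Each leverage score of $W'$ is therefore at most twice the quantity in the stopping rule, so it is at most $\beta$.

For the original $W$ we have $B_{J'}=B_JW\tilde W^\top+(B_J\Pi_W)_{J'}$. Since $\|\tilde W^\top\Pi_{W'}\|\le2^{-L}$, the error bound follows. ∎

### Proof of Lemma 5

We construct a row space that fits $M$ well and whose leverage scores are dominated by the $u_j$.

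*Discarding undetected residuals.* Apply Lemma 2 with $\mathcal U'=\mathcal U$. Here $G=A_J\Pi_W$, and $\|Y\|_F\le\operatorname{err}(J,W)+\Delta\le2L^3D$.

Let $K=J_3$ in the sparse regime, where $k\le L$. Let $K=J_2\cup J_3$ in the dense regime, where $D=\Delta_0$ and $\kappa=4\epsilon L^{-11}$. Let $N\in\mathbb R^{n_1\times n_2}$ equal $G$ on the columns $K$ and zero elsewhere. In both regimes Lemma 2 gives

$$\|N\|_F^2\le2\epsilon\Delta_0^2/L,\qquad\|G^{(j)}\|^2\le4L^{11}D^2u_j\quad(j\in J\setminus K). \tag{14}$$

*The row space.* Put $\tilde A=A-N$ and $\zeta=\epsilon\Delta_0^2/(kL)$. Let $\mathcal X\subseteq\mathcal U$ be spanned by the eigenvectors of $\tilde A\tilde A^\top-NN^\top$ with eigenvalue above $\zeta$. Let $V$ be an orthonormal basis of $\tilde A^\top\mathcal X$.

If $P$ projects onto $\mathcal U\cap\mathcal X^\perp$, then

$$\|\tilde A\Pi_V\|_F^2\le\|P\tilde A\|_F^2\le\|N\|_F^2+k\zeta\le3\epsilon\Delta_0^2/L .$$

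The columns of $A$ are orthogonal to those of $R$, so

$$\|M\Pi_V\|_F^2\le\|R\|_F^2+10\epsilon\Delta_0^2/L. \tag{15}$$

*Its leverage scores.* Every $x\in\mathcal X$ satisfies $\|\tilde A^\top x\|^2\ge\|N^\top x\|^2+\zeta\|x\|^2$. Together with $r+1\ge\dim\mathcal U$, this gives

$$\sigma_{r+1}(A)\|x\|\le\|A^\top x\|\le2\|\tilde A^\top x\|,\qquad D\|x\|\le2\sqrt{kL/\epsilon}\,\|\tilde A^\top x\| .$$

For $j\in J$ we have $\tilde A^{(j)}=A_JWw_j+1_{j\notin K}G^{(j)}$. By (14) and $\ell_j\le ku_j$,

$$|x^\top\tilde A^{(j)}|\le(2+4L^6/\sqrt\epsilon)\sqrt{ku_j}\,\|\tilde A^\top x\| .$$

Hence $\|V_{(j)}\|^2\le kL^{13}u_j/\epsilon$. Setting $\pi_j=1$ outside $J$, we obtain $\pi_j\ge\min\{1,L^3\|V_{(j)}\|^2/\epsilon\}$ for all $j$.

*Sampling.* Let $\Xi$ be diagonal, with entry $1/\pi_j$ for selected $j$ and zero elsewhere. By Fact 1, $V^\top\Xi V\succeq\frac12\mathrm{Id}$ with good probability. (Terms with $\pi_j=1$ are deterministic and can be split into small pieces.)

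Put $H=M\Pi_V$. Since $HV=0$,

$$\mathbb E\|H\Xi V\|_F^2=\sum_{j:\,\pi_j>0}(\pi_j^{-1}-1)\|H^{(j)}\|^2\|V_{(j)}\|^2\le\epsilon L^{-3}\|H\|_F^2 .$$

The columns of $\hat M=M\Xi V(V^\top\Xi V)^{-1}V^\top$ lie in the span of the selected columns. With good probability,

$$\|M-\hat M\|_F^2=\|H\|_F^2+\|H\Xi V(V^\top\Xi V)^{-1}\|_F^2\le(1+4\epsilon/L)\|H\|_F^2 .$$

Combining this with (15) and $\Delta_0^2\le2\|R\|_F^2+2\eta^2\|M\|_F^2$ gives (3). ∎

## Appendix B. Analysis of volume sampling on observed minors

**Proof of Theorem 2.** Let $N$ be $M$ stacked on top of $\sqrt\lambda\,\mathrm{Id}$, and let $v(S)=\det(N_S^\top N_S)$. Rows enter $I(S)$ independently with probability $p^k$. Cauchy–Binet therefore gives $\mathbb Ew(S)=v(S)$. We show that the total weight is rarely much below its mean.

Fix $S$ with $v(S)>0$, and put $\Gamma=(N_S^\top N_S)^{-1/2}$. The matrices $M_S\Gamma$, $A_S\Gamma$ and $R_S\Gamma$ have norm at most $1$. Let $x_i$ and $y_i$ be the rows of the last two, so that $\|x_i\|^2\le\nu$. With $\xi_i=p^{-k}1_{i\in I(S)}-1$,

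$$\frac{w(S)}{v(S)}=\det(\mathrm{Id}+X),\qquad X=\sum_i\xi_ix_i(x_i+y_i)^\top+\sum_i\xi_iy_ix_i^\top+\sum_i\xi_iy_iy_i^\top .$$

Each of the first two sums has expected squared Frobenius norm at most $k\nu/p^k$. The third has expected nuclear norm at most $2\|R_S\Gamma\|_F^2$. Since $\mathrm{Id}+X\succeq0$, we have $\det(\mathrm{Id}+X)\ge1-\|X\|_*$. Hence

$$\mathbb E\big(1-w(S)/v(S)\big)_+\le2k\sqrt{\nu/p^k}+2\|R_S\Gamma\|_F^2. \tag{16}$$

The first term is at most $2k^{3/2}C_1^{-k/2}\le0.01$.

Let $\phi_d$ be the $d$-th elementary symmetric function of the eigenvalues of $N^\top N$, so that $\sum_Sv(S)=\phi_k$. Differentiate the sum of the principal $k$-minors of $N^\top N+tR^\top R$ at $t=0$. The gradient of this sum at $N^\top N$ has eigenvalues in $[0,\phi_{k-1}]$, so

$$\sum_Sv(S)\|R_S\Gamma\|_F^2\le\phi_{k-1}\|R\|_F^2 .$$

All eigenvalues of $N^\top N$ are at least $\lambda$, so $k\phi_k\ge(n_2-k+1)\lambda\phi_{k-1}$. The $v$-weighted average of the second term in (16) is thus at most $0.01$. When $R=0$ that term vanishes, which covers the case $\Lambda=0$.

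By convexity and Markov's inequality, $\sum_Sw(S)\ge\phi_k/2$ with probability at least $0.96$. The probability that this event occurs and $S$ is output is at most $2v(S)/\phi_k$.

The selection error of $S$ for $M$ is at most that for $N$. By (2), the expected squared error on this event is at most $2(k+1)(\|R\|_F^2+n_2\lambda)=O(k^2\Lambda^2)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of the lower bound

**Proof of Theorem 3.** In this appendix let $r=k-1$, $t=8s$ and $m=\lceil2n_1/(\mu k)\rceil\le3n_1/(\mu k)$. We hide one indispensable column among $t-1$ columns of rank $r$.

*Construction.* Since $km\le n_1$, there are disjoint row sets $I_0,\dots,I_r$ of size $m$. Take $I_0$ to be the $m$ rows with the smallest average observation probabilities $\bar p_i$. As $m\le n_1/2$, these satisfy $\bar p_i\le2p$.

Define $G\in\mathbb R^{n_1\times r}$ as follows. For $a\ge1$, its rows in $I_a$ equal $e_a$. Its rows in $I_0$ are independent and uniform in the centered cube of side $1/(5\sqrt r)$. Its other rows vanish. Let $h$ be the indicator vector of $I_0$.

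The random rows have norm at most $0.1$, so the singular values of $[G,h]$ lie in $[0.9\sqrt m,1.1\sqrt m]$. Its range has leverage scores at most $1.01/(0.81m)\le\mu k/n_1$, and is therefore $(k,\mu)$-incoherent.

Choose distinct column indices $j_1,\dots,j_t$ uniformly at random, and call them *special*. Choose independent uniform unit vectors $v_1,\dots,v_t\in\mathbb R^r$. Let $M^0$ have column $j_a$ equal to $Gv_a$ and all other columns zero. Put

$$M=M^0+\gamma he_{j_1}^\top,\qquad\gamma=1/(1280n^2).$$

Almost surely, $M$ has rank $k$ and the same range as $[G,h]$. If $j_1$ is not selected, the error is at least $0.9\gamma\sqrt m$, whereas $\|M\|_F\le1.2\sqrt{mn}$. It remains to show that $j_1$ is usually missed.

*Indistinguishability.* On input $M^0$, the index $j_1$ is uniform among the special indices, given everything the algorithm sees. It is selected with probability at most $s/t=1/8$. We compare the two inputs outside two bad events.

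The first bad event is that some row of $I_0$ reveals column $j_1$ and at least $r$ other special columns. By Maclaurin's inequality, a uniformly random $k$-set of columns is fully observed in row $i$ with probability at most $\bar p_i^{\,k}$. For small $c_0$, the event thus has probability at most

$$m\binom{t-1}r(2p)^k\le\frac{6pn_1}{\mu k}\Big(\frac{32esp}k\Big)^r\le6(32ec_0)^r\le\frac18 .$$

Outside this event, consider a row $i\in I_0$ that reveals $j_1$. The vectors $v_a$ of its other revealed special columns span a proper subspace of $\mathbb R^r$, independent of $v_1$. A uniform unit vector lies within distance $x$ of such a subspace with probability at most $\sqrt r\,x$. The second bad event is that this distance is below $1/(16m\sqrt r)$ for some such row. It has probability at most $1/16$.

Now condition on the mask, the indices and the vectors $v_a$, outside both events. For each row $i\in I_0$ that reveals $j_1$, there is a vector $z_i$ that is orthogonal to the other revealed $v_a$ and satisfies

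$$\langle z_i,v_1\rangle=1,\qquad\|z_i\|\le16m\sqrt r .$$

The observed part of this row of $M$ is what $M^0$ would show if $G_{(i)}$ were shifted by $\gamma z_i$. Such a shift changes the uniform law on the cube by at most

$$5\sqrt r\,\gamma\|z_i\|_1\le80\gamma mr^{3/2}$$

in total variation. All other rows look the same in $M$ and $M^0$. Summing over $I_0$ bounds the total variation distance by $80\gamma m^2r^{3/2}\le1/16$.

On input $M$, therefore, $j_1$ is selected with probability at most $\frac18+\frac18+\frac1{16}+\frac1{16}<\frac12$. Averaging over the construction yields a fixed matrix with the claimed property. ∎

## Appendix D. Concentration inequalities

**Fact 1** (Chernoff bound; Tropp, 2012). Consider independent positive semidefinite $d\times d$ matrices of norm at most $\tau$ whose sum has mean $m\,\mathrm{Id}$. All eigenvalues of the sum lie in $[m/2,2m]$, except with probability at most $2de^{-m/(8\tau)}$.

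**Fact 2.** If each of $T_1,\dots,T_n$ is a sum of independent variables in $[0,\tau]$ and has mean at most $m$, then $\mathbb E\max_iT_i\le2m+\tau\log n$. This follows from $\mathbb Ee^{T_i/\tau}\le e^{2m/\tau}$ and Jensen's inequality.

**Fact 3** (Tropp, 2016). Let $X_i$ be independent centered $d\times d$ random matrices. Put $v=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$ and $K_d=4(1+2\lceil\log2d\rceil)$. Then

$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^2\Big)^{1/2}\le\sqrt{K_dv}+K_d\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$

In our application $K_d\le L$.
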